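# A short proof of the single-arc convex hull theorem for cardinality-indexed network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjum, Desai and Murthy formulate unsplittable fixed-charge network design with one level of variables for each number of commodities that an arc may carry. They assume that an arc is installed at most once and that each commodity allowed on it fits there alone. Their main structural result says that the single-arc convex hull decomposes by level, and that its projection is the compact single-arc hull cut by one inequality. We give a shorter, self-contained proof under the same assumptions. Placing weights on the feasible loads makes the decomposition immediate. The projection follows by interpolating between two weightings with the same flow, one of which sends every commodity alone. The argument works for any grouping of the loads into levels.

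**Keywords:** Network design; Unsplittable flows; Extended formulation; Convex hull; Projection

## 1 Introduction

Consider a directed graph $G=(\mathcal N,\mathcal A)$ and a finite set $\mathcal K$ of commodities, each to be routed on one path. Commodity $k$ has demand $d_k>0$. Arc $a$ has capacity $u_a$, can be installed once at cost $f_a\ge0$, and admits a nonempty set $\mathcal K_a$ of commodities. As in Anjum et al. (n.d.), we assume throughout that

$$d_k\le u_a\qquad\text{for all }a\in\mathcal A,\ k\in\mathcal K_a. \tag{1}$$

Let $c_a^k$ be the unit routing cost. Let $b_i^k$ be $1$ at the origin of $k$, $-1$ at its destination and $0$ elsewhere. The compact formulation has binary variables $\bar y_a$ and $\bar x_a^k$, with $\bar x_a^k=0$ for $k\notin\mathcal K_a$:

$$
\begin{aligned}
(\mathrm C)\quad \min\ &\sum_{a}\sum_{k}c_a^kd_k\bar x_a^k+\sum_a f_a\bar y_a &&&&(2)\\
\text{s.t. }&\sum_{a\in\delta^+(i)}\bar x_a^k-\sum_{a\in\delta^-(i)}\bar x_a^k=b_i^k && i\in\mathcal N,\ k\in\mathcal K, &&(3)\\
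&\sum_{k}d_k\bar x_a^k\le u_a\bar y_a,\qquad \bar x_a^k\le\bar y_a && a\in\mathcal A,\ k\in\mathcal K_a. &&(4)
\end{aligned}
$$

Anjum et al. split the variables of each arc according to the number of commodities on it. Their main structural result determines the resulting single-arc hull and its projection. It consists of their Theorem 4 and Corollary 6, linked by their Lemma 5, and it is restated in full as Theorem 1 below. We do not treat their results on particular inequalities or on the solution algorithm.

The substantial step is to express a point of the compact hull without using an arc that is installed but empty. Deleting that configuration from a convex combination preserves the flow and gives *at most* the required value of $\bar y_a$. Sending every commodity alone also preserves the flow, and gives *at least* that value. Some mixture of the two therefore gives it exactly.

**Contributions.**

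1. *Proof.* We prove the whole result from the definition of a convex hull and the fact that a polytope is the intersection of the halfspaces containing it (Theorem 1).
2. *Scope.* The proof applies to arbitrary families of loads covering the commodities, grouped arbitrarily into levels. In that setting the projection formula holds exactly when every single commodity is a load (Proposition 3).

Section 2 compares the argument with earlier ones, and Section 3 fixes the notation. Section 4 contains the proof and its consequences, and Section 5 concludes.

## 2 Literature review

**Disjunctive hulls.** The decomposition by level is an instance of the classical description of the convex hull of a union of polytopes (Balas, 1979; Jeroslow and Lowe, 1984). For sets in separate coordinate spaces, see also Balas et al. (2004) and Vielma (2019, Theorem 3). Greening et al. (2026, Proposition 1) apply the disjunctive description to an arc indexed by capacity units. Weights on feasible configurations go back to Dantzig and Wolfe (1960). Our treatment of the decomposition is a direct use of these standard ideas, and we claim no new idea for that part.

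**Removing a vertex.** A simple vertex of a polytope can be removed by cutting along the hyperplane through its neighbors. Angulo et al. (2015, Corollary 8) record this as well known. It gives another route to the projection formula, because the installed empty arc is a simple vertex of the compact hull. That route requires identifying the edges at this vertex and invoking the truncation result, whose usual proof describes the vertices of a polytope cut by a halfspace. Our proof needs neither step.

**Closest work.** To our knowledge, the only written proof of the full result is that of Anjum et al. For the projection, they bound how much of the empty arc's weight each load can absorb and distribute that weight proportionally. They then rescale each load and express it through averages of its subsets of each size.

The idea of breaking loads into smaller ones is theirs. In fact, carrying out their last step with only singletons and whole loads produces the same weights as our proof. The simplification is to break up all loads at once, temporarily allowing the total weight to exceed one. This removes the absorption bounds, the allocation, the rescaling and the subset averages (Table 1).

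*Table 1: Ingredients of the three arguments.*

| Argument | Decomposition | Projection |
|---|---|---|
| Anjum et al. | Disjunctive hull, homogenization, recession cone | Allocation among loads, rescaling, subset averages |
| From general results | Disjunctive hull | Edges at a vertex, truncation result |
| This paper | One equation per level | One line segment |

## 3 Mathematical formulations

### 3.1 The cardinality-indexed formulation

Fix an arc and suppress its index, so that $\mathcal K$ stands for $\mathcal K_a$. A *load* is a nonempty set $T\subseteq\mathcal K$ with $d(T)=\sum_{k\in T}d_k\le u$, and $\chi^T$ is its incidence vector. Let $\mathcal L$ be the family of loads and $\mathcal L_\ell$ the family of loads of size $\ell$. The *levels* are $\Lambda=\{\ell:\mathcal L_\ell\ne\emptyset\}=\{1,\dots,L\}$. For $\ell\in\Lambda$ put

$$u_\ell=\max_{T\in\mathcal L_\ell}d(T),\qquad X_\ell=\{\chi^T:T\in\mathcal L_\ell\}.$$

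Each level has a block of binary variables $(x_\ell,y_\ell)\in\{0,1\}^{\mathcal K}\times\{0,1\}$, subject to

$$d^\top x_\ell\le u_\ell y_\ell,\qquad \mathbf 1^\top x_\ell=\ell y_\ell,\qquad x_\ell\le y_\ell\mathbf 1\quad(\ell\in\Lambda),\qquad\sum_{\ell\in\Lambda} y_\ell\le1. \tag{5}$$

The compact variables are recovered by the linear map

$$\operatorname{proj}(x,y)=\Big(\sum_\ell x_\ell,\ \sum_\ell y_\ell\Big).$$

Formulation (CI) imposes (5) on every arc and evaluates (2) and (3) at the projected variables. It also fixes $x_\ell^k=0$ when no load of size $\ell$ contains $k$. Every binary solution of (5) already satisfies these fixings.

### 3.2 Weights on loads

Let $S$ be the set of binary solutions of (5), and $F$ the set of binary solutions of (4) for the fixed arc. For $T\in\mathcal L_\ell$, let $s_T$ have block $(\chi^T,1)$ at level $\ell$ and zeros elsewhere. A binary solution of (5) either vanishes or activates one level and places a load of that size there. Conversely, every $s_T$ satisfies (5). Thus

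$$S=\{0\}\cup\{s_T:T\in\mathcal L\},\qquad F=\{(0,0),(0,1)\}\cup\{(\chi^T,1):T\in\mathcal L\}. \tag{6}$$

In particular, $\operatorname{proj}(S)$ equals $F^\circ=F\setminus\{(0,1)\}$.

A *weighting* is a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal L}$. Its *flow* is $\sum_T\lambda_T\chi^T$ and its *total weight* is $|\lambda|=\sum_T\lambda_T$, which may exceed one. Write $s(\lambda)=\sum_T\lambda_Ts_T$. Since the origin can take any unused weight,

$$\operatorname{conv}(S)=\{s(\lambda):\lambda\ge0,\ |\lambda|\le1\},\qquad \operatorname{proj}s(\lambda)=\Big(\sum_T\lambda_T\chi^T,\ |\lambda|\Big). \tag{7}$$

## 4 The single-arc structure

### 4.1 The convex hull and its projection

Let $\mathcal C_{(\mathrm{CI})}$ be the set of points in the linear relaxation of (CI) that lie in $\operatorname{conv}(S_a)$ on every arc $a$. Let $\mathcal C_{(\mathrm C)}$ be the set of points in the linear relaxation of (C) that, on every arc, lie in $\operatorname{conv}(F_a)$ and satisfy $\bar y_a\le\mathbf 1^\top\bar x_a$.

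**Theorem 1** (Anjum, Desai and Murthy). *Under assumption (1), the following hold.*

*(i) For every arc,*

$$\operatorname{conv}(S)=\Big\{(x,y):\ y\ge0,\ \sum_\ell y_\ell\le1,\ x_\ell\in y_\ell\operatorname{conv}(X_\ell)\ \ \forall\ell\in\Lambda\Big\}.$$

*The last condition may be replaced by the inequalities $\pi^\top x_\ell\le\pi_0y_\ell$, for all $\pi^\top\chi\le\pi_0$ valid for $\operatorname{conv}(X_\ell)$.*

*(ii) For every arc,*

$$\operatorname{proj}(\operatorname{conv}(S))=\operatorname{conv}(F^\circ)=\{(\bar x,\bar y)\in\operatorname{conv}(F):\ \bar y\le\mathbf 1^\top\bar x\}.$$

*(iii) $\operatorname{proj}(\mathcal C_{(\mathrm{CI})})=\mathcal C_{(\mathrm C)}$.*

*Proof.* (i) Written block by block, the equation $(x,y)=s(\lambda)$ is

$$(x_\ell,y_\ell)=\sum_{T\in\mathcal L_\ell}\lambda_T(\chi^T,1),\qquad\ell\in\Lambda.$$

These equations have no unknown $\lambda_T$ in common. The one for level $\ell$ has a nonnegative solution exactly when $y_\ell\ge0$ and $x_\ell\in y_\ell\operatorname{conv}(X_\ell)$. Any solution has $|\lambda|=\sum_\ell y_\ell$, so (7) gives the formula. The inequality form is equivalent for $y_\ell>0$, on dividing by $y_\ell$. For $y_\ell=0$ both forms say $x_\ell=0$, since $0\le\chi_k\le1$ is valid.

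(ii) The first equality holds because $\operatorname{proj}$ is linear and maps $S$ onto $F^\circ$. Every point of $F^\circ$ lies in $F$ and satisfies $\bar y\le\mathbf 1^\top\bar x$, which gives "$\subseteq$" in the second.

Conversely, let $(\bar x,\bar y)\in\operatorname{conv}(F)$ satisfy $\bar y\le\mathbf 1^\top\bar x$. Consider two weightings.

- Write $(\bar x,\bar y)$ as a convex combination of the points of $F$, and let $\lambda^-_T$ be the coefficient of $(\chi^T,1)$. Then $\lambda^-$ has flow $\bar x$ and total weight at most $\bar y$.
- Let $\lambda^+$ put weight $\bar x^k$ on each singleton $\{k\}$, which is a load by (1), and zero elsewhere. Then $\lambda^+$ has flow $\bar x$ and total weight $\mathbf 1^\top\bar x\ge\bar y$.

Some $\lambda$ on the segment from $\lambda^-$ to $\lambda^+$ therefore has flow $\bar x$ and total weight exactly $\bar y$. As $\bar y\le1$, (7) shows that $s(\lambda)$ lies in $\operatorname{conv}(S)$ and projects to $(\bar x,\bar y)$.

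(iii) The single-arc constraints of the two relaxations, including bounds and fixings, hold on $\operatorname{conv}(S_a)$ and $\operatorname{conv}(F_a)$ respectively, so they are redundant. The only other constraint is (3), which depends only on the projected variables. Different arcs have disjoint variables, so applying (ii) to each arc proves the claim. □

**Example 1.** Take the arc with $u=10$ and $d=(2,2,9)$ from Example 1 of Anjum et al., and the point $\bar x=(\frac12,\frac12,\frac14)$, $\bar y=1$. It is the combination of $\{1,2\}$, $\{3\}$ and the installed empty arc with coefficients $\frac12,\frac14,\frac14$. The proof gives the following weightings.

| | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | Total weight |
|---|---|---|---|---|---|
| $\lambda^-$ | 0 | 0 | 1/4 | 1/2 | 3/4 |
| $\lambda^+$ | 1/2 | 1/2 | 1/4 | 0 | 5/4 |
| midpoint $\lambda$ | 1/4 | 1/4 | 1/4 | 1/4 | 1 |

The point $s(\lambda^+)$ lies outside $\operatorname{conv}(S)$. This does no harm, since only $s(\lambda)$ has to lie inside.

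### 4.2 Consequences

The proof of Theorem 1 is complete, and the next two statements are by-products. The first makes precise the remark of Anjum et al. that an installed empty arc brings no benefit.

**Corollary 2.** *Under (1) and with $f\ge0$, the bound given by $\mathcal C_{(\mathrm{CI})}$ equals the bound given by the linear relaxation of (C) with $\operatorname{conv}(F_a)$ imposed on every arc. The inequalities $\bar y_a\le\mathbf 1^\top\bar x_a$ are not needed.*

*Proof.* By Theorem 1(iii), the first bound is the minimum of (2) over $\mathcal C_{(\mathrm C)}$, so it is at least the second. Now take a point of the second relaxation. On each arc, form $\lambda^-$ as above and lower $\bar y_a$ to $|\lambda^-|$. The arc's variables become $\operatorname{proj}s(\lambda^-)$ and the flows do not change. By (7) and Theorem 1(ii), the new point lies in $\mathcal C_{(\mathrm C)}$, and its cost is no larger. □

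The second statement identifies exactly which property of the loads is needed.

**Proposition 3.** *Let $\mathcal L$ be any family of nonempty subsets of $\mathcal K$ with union $\mathcal K$, partitioned into nonempty classes $\mathcal L_\ell$, $\ell\in\Lambda$. Define $X_\ell$ and $s_T$ from these classes, and define $S$ and $F$ by (6). Then Theorem 1(i) holds. Theorem 1(ii) holds if and only if $\{k\}\in\mathcal L$ for every $k\in\mathcal K$.*

*Proof.* The proof of (i) uses only (6), and that of (ii) uses only (6) and the presence of the singletons.

Conversely, suppose that (ii) holds, and let $k\in T\in\mathcal L$. The point $(\chi^T/|T|,1)$ lies between $(0,1)$ and $(\chi^T,1)$ and satisfies $\bar y=\mathbf 1^\top\bar x$. It therefore equals $\operatorname{proj}s(\lambda)$ for some weighting $\lambda$, and

$$\sum_{U\in\mathcal L}\lambda_U(|U|-1)=\mathbf 1^\top\bar x-\bar y=0.$$

Only singletons can have positive weight. Since $\bar x^k>0$, one of them is $\{k\}$. □

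Proposition 3 covers the level windows of Anjum et al. (Section 6.1), which merge the loads of several consecutive sizes into one class. Under (1), every choice of windows thus has the same projected single-arc hull as the full formulation.

## 5 Conclusions and future research

For binary design under (1), the single-arc hull theorem rests on two observations. Different levels use different load weights. Also, the total weights with which a given flow can be represented form an interval, which reaches $\mathbf 1^\top\bar x$ when every commodity travels alone. Beyond assumption (1), neither observation uses the knapsack structure of the loads.

We have not treated arcs that receive several capacity units. There a commodity may fit alone only at the larger capacities, so $\lambda^+$ need not be available at each capacity. Describing the projection in that setting is a natural next question.

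## References

G. Angulo, S. Ahmed, S. S. Dey, and V. Kaibel. Forbidden vertices. *Mathematics of Operations Research*, 40(2):350–360, 2015. Numbering as in arXiv:1309.2545.

M. S. Anjum, J. Desai, and I. Murthy. A cardinality-indexed extended formulation with valid inequalities for unsplittable multicommodity network design. Manuscript, n.d.

E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

E. Balas, A. Bockmayr, N. Pisaruk, and L. Wolsey. On unions and dominants of polytopes. *Mathematical Programming*, 99:223–239, 2004.

G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 8(1):101–111, 1960.

L. M. Greening, S. S. Dey, and A. L. Erera. Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. *European Journal of Operational Research*, 2026. Numbering as in arXiv:2512.25018.

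R. G. Jeroslow and J. K. Lowe. Modelling with integer variables. *Mathematical Programming Study*, 22:167–184, 1984.

J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. *Mathematical Programming*, 177:21–53, 2019. Numbering as in arXiv:1704.03954.
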